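# Uniqueness and Limits of Convex Smart Predict-then-Optimize Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPO+ loss is the standard convex surrogate for decision error in the predict-then-optimize framework. It is consistent for well-specified linear models with symmetric noise. It is also consistent on noiseless data whenever a linear model can express the optimal decisions, however badly that model fits the costs. We prove that these two properties determine the loss. On a polytope, SPO+ is the only convex loss with both properties, up to rescaling and terms independent of the prediction, if and only if the polytope is Minkowski indecomposable and has dimension at least two. This covers every 0/1 problem that has more than two solutions and does not split into independent subproblems. On an arbitrary compact convex region, every positively homogeneous convex loss with both properties is the SPO+ loss of some convex set. Limitations of SPO+ therefore become limitations of convex surrogates. We give a shortest path problem with Gaussian noise on which every loss with both properties needs exponentially many samples, while least squares needs one. Finally, we show that a self-concordant barrier, which slightly relaxes the second property, restores polynomial calibration under all symmetric noise with a finite mean.

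## 1 Introduction

Many operational decisions are made by predicting a cost vector from contextual features and then optimizing against the prediction. Elmachtoub and Grigas (2022) proposed to judge a prediction by the regret of the resulting decision, the SPO loss, and to train with a convex surrogate, the SPO+ loss. Two properties make this surrogate attractive. Like least squares, it targets the conditional mean in a well-specified model, provided that the noise is symmetric. Unlike least squares, it recovers optimal decisions from noiseless data whenever a linear model can express those decisions.

Liu and Grigas (2021) made the first property quantitative. Their calibration bound for polyhedra has a constant that is exponentially small in the dimension, and their Example B.1 shows that such a dependence does occur. They asked whether SPO+ can match the guarantees of Hu et al. (2022) for least squares. They also observed that training on a barrier approximation of the feasible region helps when samples are scarce. Since SPO+ arose from one particular sequence of relaxations, it is natural to look for another convex loss that keeps both properties and has better statistical behavior.

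We show that for a large class of problems there is no other loss at all.

- On a polytope, the two properties characterize SPO+ exactly when the polytope is indecomposable and has dimension at least two (Theorem 1). No smoothness, growth condition or functional form is assumed.
- On any compact convex region, a positively homogeneous convex loss with both properties is the SPO+ loss of some convex set (Theorem 2).
- On a shortest path problem with $d$ arcs and standard Gaussian noise, every convex loss with both properties needs $e^{\Omega(d)}$ samples to learn the sign of a single parameter (Theorem 3).
- A barrier-penalized SPO+ loss has a polynomial calibration bound on every feasible region, with no assumption on the density of the noise (Theorem 4).

The model for our results is the characterization of Bregman divergences as the losses that elicit the mean (Savage, 1971; Banerjee et al., 2005). That theory uses all distributions. Symmetric distributions impose far fewer constraints, and many losses elicit their center (Fissler and Ziegel, 2019). Our second property is the realizable consistency of Long and Servedio (2013), whose compatibility with Bayes consistency has been studied for classification and for learning to defer (Mao et al., 2024). In predict-then-optimize, Ho-Nguyen and Kılınç-Karzan (2022) show that SPO+ can be inconsistent without symmetry, and Xu et al. (2026) determine when its population minimizer is unique. Those results concern a fixed loss. Alternative surrogates give up convexity (Huang and Gupta, 2024; Bennouna et al., 2024) or, like the weighted squared loss of Wan and Liu (2026), the second property. We know of no earlier characterization of SPO+ among convex losses.

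**Notation.** For a compact convex set $K\subset\mathbb R^d$, let $h_K(y)=\max_{w\in K}y^Tw$ and $K^*(c)=\arg\min_{w\in K}c^Tw$. Let $w_K^*(c)$ be a fixed Borel selection from $K^*(c)$. Norms are Euclidean unless indicated, and "a.e." refers to Lebesgue measure.

## 2 Predict-then-optimize framework and preliminaries

The feasible region $S\subset\mathbb R^d$ is compact and convex and has more than one point. A feature $x$ and a cost $c\in\mathbb R^d$ have joint distribution $\mathbb P$. A predictor $g$ leads to the decision $w^*(g(x))$, where $w^*=w_S^*$. We call $c$ *regular* if $S^*(c)$ is a single point, which holds for a.e. $c$. The SPO loss, and the SPO+ loss of a set $K$, are

$$
\ell_{\rm SPO}(\hat c,c)=c^T\big(w^*(\hat c)-w^*(c)\big),\qquad
\ell^K_{\rm SPO+}(\hat c,c)=\max_{w\in K}\,(c-2\hat c)^T\big(w-w_K^*(c)\big).
$$

We write $\ell_{\rm SPO+}$ when $K=S$. The risk of a loss $\ell$ is $R_\ell(g)=\mathbb E[\ell(g(x),c)]$. The predictor $g^*(x)=\mathbb E[c\mid x]$ attains the least SPO risk $R^*_{\rm SPO}$.

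A *convex loss* is a Borel function $\ell:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ that is convex in its first argument. It is *nontrivial* if there is a regular $c_0$ for which the zero prediction does not minimize $\ell(\cdot,c_0)$.

An *instance* consists of a finitely supported $\mathbb P$ and a linear space $\mathcal H$ of predictors, that is, a model $x\mapsto\Psi(x)\theta$ with an arbitrary feature map $\Psi$. A predictor is *optimal* if $S^*(g(x))\subseteq S^*(g^*(x))$ for every $x$ in the support. We say that $\ell$ is *consistent* on the instance if

$$
\inf\{R_\ell(g): g\in\mathcal H,\ g\text{ optimal}\}=\inf\{R_\ell(g):g\in\mathcal H\}.
$$

This is a minimal requirement. When it fails, every sufficiently accurate minimizer of $R_\ell$ over $\mathcal H$ fails to be optimal.

**Definition 2.1.** A nontrivial convex loss is *admissible* if it is consistent on all instances of the following two kinds.

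1. *Well-specified instances:* $g^*\in\mathcal H$, and each conditional distribution of $c$ is centrally symmetric about its mean.
2. *Noiseless instances:* $c$ is regular and is a function of $x$, and $\mathcal H$ contains an optimal predictor.

The next proposition turns these requirements into pointwise conditions.

**Proposition 1.** *If $\ell$ is admissible, then there is $\alpha>0$ such that the following hold after $\ell(\hat c,c)$ is replaced by $\ell(\alpha\hat c,c)$.*

- **(M)** *For all $c,c'$, the midpoint $(c+c')/2$ minimizes $\ell(\cdot,c)+\ell(\cdot,c')$.*
- **(B)** *If $\hat c,c$ are regular and $w^*(\hat c)=w^*(c)$, then $\sup_{t\ge0}\ell(t\hat c,c)<\infty$.*

*Conversely, a nontrivial convex loss is admissible if it satisfies (M) and $\ell(t\hat c,c)\to0$ as $t\to\infty$ for all pairs in (B). In particular, $\ell_{\rm SPO+}$ is admissible.*

**Reflected coordinates.** For a convex loss satisfying (M), we use the variables $y=c-2\hat c$ and $z=-c$, and put

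$$
f(y,z)=\ell\big(-\tfrac{y+z}2,-z\big)-\ell(-z,-z),\qquad V(y,z)=\nabla_yf(y,z).
$$

Taking $c'=c$ in (M) shows that $f\ge0$, and clearly $f(z,z)=0$. For each $z$, convexity ensures that $V(y,z)$ exists for a.e. $y$. For the loss $\ell^K_{\rm SPO+}$ these functions are

$$
f_K(y,z)=h_K(y)-y^T\nabla h_K(z),\qquad V_K(y,z)=\nabla h_K(y)-\nabla h_K(z).
$$

**Lemma 1.** *Suppose that a convex loss satisfies (M) and (B).*

- *(a) $V(y,z)=-V(z,y)$ whenever both sides exist, and hence a.e.*
- *(b) $f$ and $V$ are locally essentially bounded.*
- *(c) $\partial_{y_i}V_j=\partial_{y_j}V_i$ and $\partial_{z_i}V_j=\partial_{z_j}V_i$ in the sense of distributions.*
- *(d) If $u$ and $z$ have the same unique maximizer over $S$, then $f(\cdot,z)$ is everywhere nonincreasing in the direction $u$.*
- *(e) If $(y-z)^T(V-V_K)(y,z)=0$ a.e., then $f(\cdot,z)=f_K(\cdot,z)$ for every $z$ at which $h_K$ is differentiable.*

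Part (c) is the source of rigidity. The gradient of the loss with respect to the prediction must also be a gradient field in $z$. Equivalently, $f$ solves the equations $\partial_{y_i}\partial_{z_j}f=\partial_{y_j}\partial_{z_i}f$, which John (1938) introduced to describe the range of the X-ray transform.

## 3 Uniqueness for polyhedral sets

A polytope $S$ is *indecomposable* if $S=K+K'$, with $K,K'$ compact and convex, implies $K=\beta S+q$ for some $\beta\ge0$ and $q\in\mathbb R^d$. Our main result is the following.

**Theorem 1.** *Let $S$ be an indecomposable polytope of dimension at least two. For every admissible loss $\ell$, there are $\alpha,\lambda>0$ and a function $b$ such that*

$$
\ell(\alpha\hat c,c)=\lambda\,\ell_{\rm SPO+}(\hat c,c)+b(c)\qquad\text{for all }\hat c\text{ and all regular }c. \tag{1}
$$

*Every other polytope has an admissible loss that is not of this form.*

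When the observed costs are regular, none of $\alpha,\lambda,b$ affects the decisions produced by empirical risk minimization over a linear model. Thus all admissible losses define the same method. The restriction to regular $c$ is needed because SPO+ itself depends on a tie-breaking rule.

Polytopes whose two-dimensional faces are all triangles are indecomposable (Shephard, 1963). Higashitani et al. (2026, Theorem 1.1) prove that a 0/1 polytope is either indecomposable or a Cartesian product of 0/1 polytopes of positive dimension. Since products are decomposable, we obtain a complete answer for combinatorial problems.

**Corollary 3.1.** *Let $S$ be a 0/1 polytope. Every admissible loss has the form (1) if and only if $S$ has at least three vertices and is not a Cartesian product of 0/1 polytopes of positive dimension.*

Examples include cost-sensitive classification with at least three classes and the assignment problem with at least three agents. Binary classification is an exception, as the next example shows.

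**Example 3.1.** If $S$ is a segment with direction $e$, then $|e^Tc|\,\ell_{\rm SPO+}(\hat c,c)^2$ is admissible. If $S=K+K'$ and $K$ is not of the form $\beta S+q$, then $\ell^K_{\rm SPO+}$ is admissible. Neither loss has the form (1).

The proof of Theorem 1 has three steps. First, when $y$ and $z$ select adjacent vertices, $V(y,z)$ must point along the edge joining them. Its length may still be an arbitrary monotone function of two variables. Second, integrating Lemma 1(c) around large loops produces edge weights that rescale the edges of $S$ into another polytope. Indecomposability then forces all the edge functions to equal one constant. Third, a uniqueness argument for John's equations shows that adjacent vertices determine the loss everywhere.

## 4 Characterization for strongly convex level sets and general convex sets

On a smooth region, two costs have the same solution only if they are positive multiples of each other, so (B) is at its weakest. A complete description is still possible for *positively homogeneous* losses, meaning those with $\ell(t\hat c,tc)=t\,\ell(\hat c,c)$ for $t>0$. Such a loss is measured in the same units as the cost, as the SPO loss is.

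**Theorem 2.** *Let $S$ be compact and convex, and let $\ell$ be admissible and positively homogeneous. There are $\alpha>0$, a function $b$, and a compact convex set $K$ with more than one point such that*

$$
\ell(\alpha\hat c,c)=\ell^K_{\rm SPO+}(\hat c,c)+b(c)
$$

*for all $\hat c$ and all $c$ with a unique minimizer over $K$. Moreover:*

1. *If $S$ has a unique supporting hyperplane at every boundary point and has nonempty interior, then every such $K$ occurs.*
2. *If $S$ is a polytope, then $K$ occurs exactly when $h_K$ is linear on each normal cone of $S$.*

The first case contains the full-dimensional strongly convex level sets of Liu and Grigas (2021). On these regions, changing the feasible set used in training is essentially the only freedom available to a homogeneous admissible loss.

## 5 Sample complexity and calibration with a barrier

Theorem 1 transfers lower bounds for SPO+ to all admissible losses. Consider a source and a sink joined by a *plain path* of $m$ arcs and, separately, by a *chain* of $m$ consecutive pairs of parallel arcs. Let $S\subset\mathbb R^{3m}$ be the convex hull of the incidence vectors of the routes.

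Put $\gamma=e^{-m/50}$. Let $\bar c$ equal $-1/5$ on each arc of the plain path, $\gamma$ on one arc of the first pair, and zero elsewhere. There are no features, the cost is $c\sim\mathcal N(\bar c,I)$, and the model is $\mathcal H=\{s\bar c:s\in\mathbb R\}$. This model is well specified, and every $s>0$ is optimal.

**Theorem 3.** *Let $\ell$ be any admissible loss for this problem, and let $1\le n\le e^{m/50}/80$. With probability at least $1/5$ over $n$ independent samples, every minimizer of the empirical $\ell$-risk over $\mathcal H$ has excess SPO risk at least $m/5$. Least squares on a single sample is optimal with probability at least $1-e^{-m/50}$.*

The plain path is best on average, but the chain has so many routes that one of them almost always wins in hindsight. The loss therefore ignores the evidence on the plain path. The small entry $\gamma$ serves only to break the resulting tie, so that no choice among minimizers can help.

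The distribution belongs to the class $\mathcal P_{1,1,\sqrt m}$ of Liu and Grigas (2021). Hence their sample complexity bound has no version with polynomial dependence on the dimension and the parameters of that class, for any power of $n$ and any admissible loss.

**A barrier relaxation.** To avoid Theorem 3, a convex loss must give up one of the two properties. Let $\Phi$ be a $\nu$-self-concordant barrier on the relative interior of $S$. Every $S$ has one with $\nu=O(d)$, and the logarithmic barrier of $k$ linear inequalities has $\nu=k$ (Nesterov, 2004). For $\tau>0$, define

$$
F_y(w)=y^Tw+\tau\Phi(w),\qquad w_\tau(c)=\arg\min_w F_c(w),
$$

$$
\ell_\tau(\hat c,c)=F_{2\hat c-c}(w_\tau(c))-\min_wF_{2\hat c-c}(w).
$$

This is SPO+ for an objective with a known convex term, the setting of Ho-Nguyen and Kılınç-Karzan (2022). It is a penalized counterpart of the barrier constraint in the experiments of Liu and Grigas (2021). Mandi and Guns (2020) earlier used a barrier to differentiate through a linear program.

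The loss $\ell_\tau$ is convex, and for regular $c$ it converges to $\ell_{\rm SPO+}$ as $\tau\to0$. It violates (B), but along the rays in (B) its asymptotic slope is $2\hat c^T(w_\tau(c)-w^*(c))$, which vanishes as $\tau\to0$.

**Theorem 4.** *Let $c$ be integrable and centrally symmetric about $\bar c$. Let $G=\mathbb E[\ell_{\rm SPO}(\bar c,c)]$, and let $\hat c$ have excess SPO risk $\epsilon$. Then*

$$
\mathbb E[\ell_\tau(\hat c,c)-\ell_\tau(\bar c,c)]\ \ge\ \frac{\tau\epsilon^2}{(8\nu\tau+2G+3\epsilon)^2}.
$$

The bound is affine invariant and depends on the noise only through the optimal SPO risk $G$. For $\tau=G/\nu$ and $0<\epsilon\le G$, it is at least $\epsilon^2/(169\,\nu G)$. By contrast, the calibration function of SPO+ over symmetric distributions can be zero (Liu and Grigas, 2021, Example 3.1).

**Corollary 5.1.** *In the problem of Theorem 3, use the logarithmic barrier and $\tau\in(0,1]$. For $\delta\in(0,1/2)$, a sample of size $O(m^2\tau^{-2}\log(1/\delta))$ ensures that, with probability at least $1-\delta$, every empirical minimizer of $\ell_\tau$ is optimal.*

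## 6 Conclusions and future directions

For combinatorial problems that do not decompose, convexity and two basic consistency requirements leave only the SPO+ loss. Its exponential sample complexity in the worst case is therefore a consequence of those requirements, and a small barrier avoids it by relaxing one of them.

Our characterization concerns losses defined for all cost vectors, decisions obtained by solving the nominal problem, and consistency within linear models. It does not classify the losses that are Fisher consistent only over the class of all measurable predictors. That question remains open, as does the description of nonhomogeneous admissible losses on curved regions.

## References

- A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*, 2005.
- O. Bennouna, J. Zhang, S. Amin and A. Ozdaglar. Addressing misspecification in contextual optimization. arXiv:2409.10479, 2024.
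- A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.
- T. Fissler and J. F. Ziegel. Order-sensitivity and equivariance of scoring functions. *Electron. J. Stat.*, 2019.
- A. Higashitani, A. Padrol and R. Sanyal. Indecomposability of 0/1-polytopes. arXiv:2605.22594, 2026.
- N. Ho-Nguyen and F. Kılınç-Karzan. Risk guarantees for end-to-end prediction and optimization processes. *Management Science*, 2022.
- Y. Hu, N. Kallus and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 2022.
- M. Huang and V. Gupta. Decision-focused learning with directional gradients. *NeurIPS*, 2024.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 1938.
- M. Kallay. Indecomposable polytopes. *Israel J. Math.*, 1982.
- H. Liu and P. Grigas. Risk bounds and calibration for a smart predict-then-optimize method. arXiv:2108.08887, 2021.
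- P. Long and R. Servedio. Consistency versus realizable H-consistency for multiclass classification. *ICML*, 2013.
- J. Mandi and T. Guns. Interior point solving for LP-based prediction+optimisation. *NeurIPS*, 2020.
- A. Mao, M. Mohri and Y. Zhong. Realizable H-consistent and Bayes-consistent loss functions for learning to defer. arXiv:2407.13732, 2024.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.*, 1971.
- G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 1963.
- R. S. Strichartz. Radon inversion: variations on a theme. *Amer. Math. Monthly*, 1982.
- B. Wan and M. Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.
- J. Xu, C. Mou, K. Liu, D. Xu and Y. Zhang. Geometric identification in predict-then-optimize learning. arXiv:2609.33472, 2026.

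## A Proofs for Section 2

### A.1 Proof of Proposition 1

Let $c_0$ be a regular cost witnessing nontriviality. A prediction $ac_0$ is optimal for the cost $c_0$ exactly when $a>0$.

*Condition (M).* Let $\xi$ be a subgradient of $\ell(\cdot,c_0)$ at zero. Then $\xi\ne0$, and $\ell(\hat c,c_0)\ge\xi^T\hat c$ for all $\hat c$. Take finitely many pairs $(c_j,c_j')$, $j=1,\dots,J$, with midpoints $m_j$, where the first pair is $(c_0,2\xi-c_0)$. Put

$$
r_j=\ell(\cdot,c_j)+\ell(\cdot,c_j'),\qquad Q(a,u)=\sum_{j=1}^Jr_j(am_j+u_j),\qquad Q^*=\sum_{j=1}^J\inf r_j.
$$

For $M>0$ and $\pi\in(0,1)$, define an instance with linear parameters $(a,u)\in\mathbb R\times(\mathbb R^d)^J$ and two groups of feature values.

- There are $J$ values of probability $(1-\pi)/J$ each. At the $j$th, the cost is $c_j$ or $c_j'$ with equal probability, and the prediction is $am_j+u_j$.
- There are $2dJ$ further values sharing probability $\pi$ equally. Their cost is $c_0$, and their predictions are $(a\pm Mu_{ji})c_0$.

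The parameter $(1,0)$ shows that the instance is well specified. Its risk is at least $(1-\pi)Q/(2J)$, and the infimum of its risk tends to $Q^*/(2J)$ as $\pi\to0$. For small $\pi$, consistency therefore gives an optimal predictor with $Q(a,u)\le Q^*+1/M$. Optimality at the second group forces $a>M\|u\|_\infty$. Hence

$$
Q(a,u)\ge\xi^T(a\xi+u_1)\ge a\big(\|\xi\|^2-\|\xi\|_1/M\big).
$$

As $M\to\infty$, the parameter $a$ stays bounded and $u\to0$. A limit point gives $a\ge0$ such that $am_j$ minimizes $r_j$ for every $j$.

For each pair, the set of $a\ge0$ with this property is closed, and for the first pair it is compact. By the finite intersection property, one $\alpha\ge0$ works for all pairs. The pair $(c_0,c_0)$ shows that $\alpha\neq0$. Rescaling by $\alpha$ preserves admissibility and gives (M).

*Condition (B).* Suppose that it fails for $\hat c,c$. By convexity, $\ell(t\hat c,c)\to\infty$. Take three feature values with probabilities $1-2\pi,\pi,\pi$, costs $c_0,c_0,c$, and predictions

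$$
(s+t)c_0,\qquad(s-t)c_0,\qquad Ms\,\hat c,\qquad (s,t)\in\mathbb R^2.
$$

This is a noiseless instance whose optimal predictors are those with $s>|t|$.

By (M) and nontriviality, there is $A$ with $\ell(c_0,c_0)<A<\ell(0,c_0)$. Choose $s_0>0$ with $\ell(ac_0,c_0)\ge A$ for $0\le a\le2s_0$. The risk at $(s,t)=(0,1)$ does not depend on $M$, and we choose $\pi$ so small that it is below $(1-2\pi)A$. Finally, choose $M$ so that $\pi\,\ell(Ms\hat c,c)\ge A$ for all $s\ge s_0$. Every optimal predictor now has risk at least $(1-2\pi)A$, which contradicts consistency.

*Converse.* A finitely supported symmetric distribution is a mixture of symmetric two-point distributions with the same center. Thus (M) makes $g^*$ a minimizer on each well-specified instance. On a noiseless instance, the risk of $tg$ tends to zero for any optimal $g$.

For $\ell_{\rm SPO+}$, the two terms in (M) have the subgradients $\pm2(w^*(c)-w^*(c'))$ at the midpoint, so (M) holds. For a pair in (B), let $w_t$ attain the maximum defining $\ell_{\rm SPO+}(t\hat c,c)$. This maximum is nonnegative, so $\hat c^T(w_t-w^*(c))=O(1/t)$, and hence $w_t\to w^*(c)$. The loss is at most $c^T(w_t-w^*(c))$, which tends to zero. Lastly, $\ell_{\rm SPO+}(0,c)>0=\ell_{\rm SPO+}(c,c)$ for regular $c$. ∎

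### A.2 Proof of Lemma 1

(a) By (M), the function $p\mapsto f(y+p,z)+f(z+p,y)$ is minimized at zero.

(b) Fix $R>0$. By Fubini's theorem, we can choose finitely many points $y_j$ whose convex hull contains the ball of radius $2R$, such that $V(y_j,z)=-V(z,y_j)$ for a.e. $z$. Each $f(\cdot,y_j)$ is locally Lipschitz, so $V(y_j,z)$ is essentially bounded on $\|z\|\le R$. Convexity and $f(z,z)=0$ give

$$
0\le f(y_j,z)\le V(y_j,z)^T(y_j-z).
$$

For a.e. $z$ with $\|z\|\le R$, the nonnegative convex functions $f(\cdot,z)$ are therefore uniformly bounded on the ball of radius $2R$. They are then uniformly Lipschitz on the ball of radius $R$.

(c) By (a) and (b), $V(y,z)=\nabla_y[f(y,z)]=-\nabla_z[f(z,y)]$ as distributions.

(d) By (B), $f(2tu-z,z)$ is bounded for $t\ge0$. A finite convex function that is bounded above on one ray is nonincreasing along every parallel ray.

(e) For a.e. $z$, the locally Lipschitz functions $f(\cdot,z)$ and $f_K(\cdot,z)$ vanish at $z$ and have equal derivatives a.e. along a.e. ray from $z$. They are therefore equal.

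Now fix any $z$ at which $h_K$ is differentiable. For a.e. $y$, we have just shown that $f(\cdot,y)=f_K(\cdot,y)$, so $V(z,y)$ exists and equals $V_K(z,y)$. By (a), $V(y,z)=V_K(y,z)$ for a.e. $y$. Integration from $y=z$ finishes the proof. ∎

## B Proofs and other technical details for Section 3

### B.1 Additional definitions and notation

For a vertex $v$ of $S$, let $N_v$ be the open convex cone of vectors whose unique maximizer over $S$ is $v$. For an oriented edge $E=(v,v')$, write $e=v'-v$. Let $U_E$ be the open cone of vectors all of whose maximizers lie in that edge. Its parts with $e^Ty<0$ and $e^Ty>0$ are $N_v$ and $N_{v'}$, respectively.

Let $\xi,\xi'$ be independent random vectors with a common smooth density supported in the unit ball. For a locally essentially bounded field $D$ and $\eta>0$, define

$$
D^\eta(y,z)=\mathbb E[D(y+\eta\xi,z+\eta\xi')].
$$

If $D$ satisfies the equations of Lemma 1(c), so does the smooth field $D^\eta$. For any $\sigma\in\mathbb R$ and $p\in\mathbb R^d$, the field

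$$
z\longmapsto D^\eta(\sigma(z+p),z) \tag{2}
$$

then has a symmetric Jacobian. Its integral around every closed loop is therefore zero.

### B.2 Useful lemmas

The first lemma is a classical criterion (Shephard, 1963; Kallay, 1982), which we prove for completeness.

**Lemma 2.** *Let $S$ be indecomposable. If real weights $\mu_E$ satisfy $\sum\mu_Ee=0$ along every closed walk in the graph of $S$, then all the weights are equal.*

*Proof.* The hypothesis gives points $k_v$ with $k_{v'}-k_v=\mu_Ee$ for each edge. Put $v^\pm=v/2\pm tk_v$, with $t>0$ so small that all the numbers $1/2\pm t\mu_E$ are positive. Let $K^\pm$ be the convex hulls of these points.

If $y\in N_v$, every vertex is joined to $v$ by an edge path along which $y^Tw$ strictly increases. Hence $v^\pm$ is the unique maximizer of $y$ over $K^\pm$. It follows that $h_{K^+}+h_{K^-}=h_S$, so $K^+=\beta S+q$. Comparing maximizers gives $v^+=\beta v+q$, and thus $1/2+t\mu_E=\beta$ for every $E$. ∎

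In Lemmas 3 and 4, the loss satisfies (M) and (B).

**Lemma 3.** *For each oriented edge $E$, there is an antisymmetric function $\omega_E$ on $\mathbb R^2$ such that*

$$
V(y,z)=\omega_E(e^Ty,e^Tz)\,e\qquad\text{a.e. on }U_E\times U_E.
$$

*It vanishes when its arguments have the same sign. The function $\lambda_E(a,b)=\omega_E(a,-b)$ on $(0,\infty)^2$ is finite, nonnegative and nondecreasing in each variable.*

*Proof.* Let $v,v'$ be any vertices. For a.e. $(y,z)\in N_{v'}\times N_v$, parts (a) and (d) of Lemma 1 give

$$
u^TV(y,z)\le0\quad(u\in\overline{N_v}),\qquad u^TV(y,z)\ge0\quad(u\in\overline{N_{v'}}).
$$

If $v=v'$, this forces $V=0$. If $(v,v')$ is an edge, then $\overline{N_v}\cap\overline{N_{v'}}$ spans $e^\perp$. Thus $V=\phi e$ for a scalar function $\phi$, and taking $u=y$ shows that $\phi\ge0$.

By Lemma 1(c), the derivatives of $\phi$ in directions orthogonal to $e$ vanish, both in $y$ and in $z$. Since $N_{v'}\times N_v$ is convex, $\phi=\lambda_E(e^Ty,-e^Tz)$ a.e. for some function $\lambda_E$.

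The field $V$ is the gradient of a convex function of $y$, and $-V$ is the gradient of a convex function of $z$. Hence both distributional partial derivatives of $\lambda_E$ are nonnegative. The upper limit of its averages over shrinking squares is a monotone representative. Lemma 1(a) supplies the values on $N_v\times N_{v'}$. ∎

**Lemma 4.** *If $S$ is indecomposable and has dimension at least two, then all the functions $\lambda_E$ equal one constant $\lambda\ge0$.*

*Proof.* Define $\Lambda_E(s)=\int_{\mathbb R}\omega_E(t+s,t)\,dt$. This function is odd and locally bounded, and

$$
\Lambda_E(s)=s\int_0^1\lambda_E\big(s(1-r),sr\big)\,dr\qquad(s>0). \tag{3}
$$

Its mollification $\Lambda^\eta_E(s)=\mathbb E[\Lambda_E(s+\eta e^T(\xi-\xi'))]$ is smooth and odd.

Choose $n_v\in N_v$ for every vertex. For each edge $E=(v,v')$, join $n_v$ to $n_{v'}$ by two segments that meet at a vector whose set of maximizers is that edge. This path is a compact subset of $U_E$.

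Fix $p$ and $\eta$, and dilate all the paths by a large factor $R$. Along the path for $E$, the $\eta$-balls about $z$ and $z+p$ lie in $U_E$. Also, $e^Tz$ runs from a large negative value to a large positive value. By Lemma 3, the line integral of $V^\eta(z+p,z)$ along this path is

$$
\int_{\mathbb R}\mathbb E\big[\omega_E(t+e^Tp+\eta e^T\xi,\ t+\eta e^T\xi')\big]\,dt=\Lambda_E^\eta(e^Tp).
$$

The equality is exact for large $R$ because the integrand has compact support.

A closed walk in the graph gives a closed loop. By (2) with $\sigma=1$, we get $\sum\Lambda_E^\eta(e^Tp)=0$ along the walk, for every $p$. Differentiating in $p$ yields

$$
\sum(\Lambda_E^\eta)'(e^Tp)\,e=0.
$$

By Lemma 2, the number $(\Lambda_E^\eta)'(e^Tp)$ does not depend on $E$.

Since $\dim S\ge2$, every edge $e$ has a nonparallel edge $\tilde e$, and $e^Tp$ and $\tilde e^Tp$ can be varied independently. So all these derivatives equal one constant $\lambda^\eta$, and $\Lambda^\eta_E(s)=\lambda^\eta s$. As $\eta\to0$, we have $\Lambda_E^\eta\to\Lambda_E$ locally in $L^1$. Hence $\Lambda_E(s)=\lambda s$ a.e., with the same $\lambda$ for all edges.

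The integral in (3) thus equals $\lambda$ for a.e. $s>0$. By monotonicity, it tends to $\inf\lambda_E$ as $s\to0$ and to $\sup\lambda_E$ as $s\to\infty$. Both limits equal $\lambda$. ∎

The last lemma uses an induction on moments, a device from support theorems for the Radon transform (Strichartz, 1982).

**Lemma 5.** *Let $\dim S\ge2$. Suppose that a locally essentially bounded field $D$ satisfies the equations of Lemma 1(c) and vanishes a.e. on every $U_E\times U_E$. Then $(y-z)^TD(y,z)=0$ a.e.*

*Proof.* For a.e. $(q,u)$, the vectors $q,u$ are linearly independent, and no nonzero vector in their span is constant on a two-dimensional face of $S$. Indeed, each such face excludes only the zero set of a $2\times2$ determinant. Fix such a pair.

Every nonzero vector in the span lies in some $U_E$. By compactness and homogeneity, there is $\kappa>0$ such that, for $(r,t)\ne0$, the ball of radius $\kappa(|r|+|t|)$ about $rq+tu$ lies in a single $U_E$. Fix $\eta<\kappa/2$. Since the $U_E$ are cones,

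$$
D^\eta(\sigma(z+p),z)=0\quad\text{if }z=rq+tu,\ \ \sigma\ge1,\ \ \|p\|+\eta<\kappa(|r|+|t|). \tag{4}
$$

For $s\in\mathbb R$, $\sigma\ge1$ and integers $k\ge0$, define

$$
M_k(s,\sigma)=\int_{\mathbb R}t^k\,u^TD^\eta\big(q+(s+\sigma t)u,\ q+tu\big)\,dt.
$$

The arguments of $D^\eta$ have the form in (4), with $z=q+tu$ and $p=((1-\sigma)q+su)/\sigma$. So the integrand has compact support, locally uniformly in $(s,\sigma)$. We use three facts.

1. We have $M_0\equiv0$. To see this, integrate the field (2) around the boundary of $\{rq+tu:1\le r\le R,\ |t|\le R\}$. For large $R$, the side $r=1$ contributes $M_0(s,\sigma)$, and the other three sides contribute zero by (4).
2. Choose $\sigma_0>1$ with $(\sigma_0-1)\|q\|<\kappa/2$. By (4), $M_k(0,\sigma)=0$ for all $k$ and all $\sigma\in[1,\sigma_0]$.
3. Differentiation under the integral gives $\partial_sM_{k+1}=\partial_\sigma M_k$.

By induction, every $M_k$ vanishes on $\mathbb R\times[1,\sigma_0]$. A continuous function with compact support and vanishing moments is zero. Taking $s=\sigma=1$ and $t=0$, we obtain $u^TD^\eta(q+u,q)=0$. For a.e. $(q,u)$, the point $(q+u,q)$ is a Lebesgue point of $D$, and we let $\eta\to0$. ∎

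### B.3 Proof of Theorem 1

Let $S$ be indecomposable with $\dim S\ge2$, and rescale $\ell$ as in Proposition 1. By Lemmas 3 and 4, the field $D=V-V_{\lambda S}$ satisfies the hypotheses of Lemma 5. Lemma 1(e) with $K=\lambda S$ now gives (1). If $\lambda$ were zero, the loss would not depend on $\hat c$, contrary to nontriviality.

For the converse, we verify Example 3.1 using the sufficient condition in Proposition 1. Both losses are clearly nontrivial.

Let $S$ be a segment, and put $a=e^Tc$ and $a'=e^Tc'$, where $e$ is the difference of its endpoints. If $aa'\ge0$, both terms in (M) vanish at the midpoint. If $aa'<0$, their gradients there are $\pm4|aa'|(w^*(c)-w^*(c'))$. So (M) holds. The loss tends to zero along the rays in (B), because $\ell_{\rm SPO+}$ does. It grows quadratically along the ray $-tc$ for regular $c$, so it is not of the form (1).

Let $S=K+K'$. Since $S^*(c)=K^*(c)+K'^*(c)$, two costs with the same unique solution over $S$ also have the same unique solution over $K$. The argument at the end of Appendix A.1 then shows that $\ell^K_{\rm SPO+}$ is admissible. Suppose that it had the form (1). Replace $\hat c$ by $t\hat c$, divide by $t$, and let $t\to\infty$. The resulting equality of support functions gives $\alpha(K-w_K^*(c))=\lambda(S-w^*(c))$, contrary to the choice of $K$. ∎

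## C Proof of Theorem 2

Rescale $\ell$ as in Proposition 1. Homogeneity gives $V(ty,tz)=V(y,z)$ for $t>0$. By Lemma 1(b), $V$ is therefore essentially bounded on $\mathbb R^{2d}$.

**Step 1: homogeneity in each variable.** Parts (a) and (d) of Lemma 1 give $y^TV(y,z)=-y^TV(z,y)\ge0$ a.e. For a.e. $z$, the function $f(\cdot,z)$ is thus nondecreasing along a.e. ray from the origin, and along all such rays by continuity. Hence $0\le f(0,z)\le f(z,z)=0$. Lemma 1(d) with $u=z$ then gives $f(rz,z)=0$ for all $r\ge0$.

For these $z$, convexity makes $f(ry,z)/r$ nondecreasing in $r>0$. Fix $t>1$ and put

$$
H(y,z)=f(ty,z)/t-t\,f(y/t,z).
$$

Then $H\ge0$ and $H(z,z)=0$. Its gradient in $y$ is $Z(y,z)=V(ty,z)-V(y/t,z)$. By antisymmetry and joint homogeneity,

$$
Z(z,y)=-V(y,tz)+V(y,z/t)=Z(y,z)\qquad\text{a.e.}
$$

Write $q_a=q+au$. For a.e. $(q,u)$, Fubini's theorem shows that $\zeta(a,b)=u^TZ(q_a,q_b)$ is bounded and symmetric for a.e. $(a,b)$. It also shows that $H(q_a,q_b)=\int_b^a\zeta(s,b)\,ds$ for a.e. $b$ and all $a$. Therefore

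$$
\int_0^1\big[H(q_1,q_b)+H(q_0,q_b)\big]\,db=\iint_{0<b<s<1}\zeta-\iint_{0<s<b<1}\zeta=0.
$$

Since $H\ge0$, it follows that $H=0$ a.e. Applying this with $t=2,3,\dots$ shows that $f(\cdot,z)$ is positively homogeneous for a.e. $z$. Consequently, as distributions,

$$
(y\cdot\nabla_y)V=(z\cdot\nabla_z)V=0. \tag{5}
$$

**Step 2: symmetries of the mixed derivatives.** Consider the tempered distributions $T_{ijk}=\partial_{y_i}\partial_{z_j}V_k$. By Lemma 1(c), the index $k$ in any derivative of $V_k$ may be exchanged with any differentiation index. Hence all the indices may be permuted. Using (5),

$$
(y\cdot\nabla_z)T_{ijk}=\partial_{z_i}\partial_{z_j}(y\cdot\nabla_y)V_k=0,\qquad
(z\cdot\nabla_y)T_{ijk}=\partial_{y_i}\partial_{y_j}(z\cdot\nabla_z)V_k=0.
$$

Each component $T=T_{ijk}$ is therefore invariant under the rotations

$$
(y,z)\longmapsto(y\cos\theta+z\sin\theta,\ z\cos\theta-y\sin\theta).
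$$

On the other hand, Lemma 1(a) and $T_{ijk}=T_{jik}$ show that $T$ changes sign when $y$ and $z$ are exchanged. For the resulting orthogonal action of $O(2)$ on $\mathbb R^{2d}$,

$$
T\circ R=(\det R)\,T\qquad(R\in O(2)). \tag{6}
$$

Permuting indices also gives $(\partial_{y_l}\partial_{z_r}-\partial_{y_r}\partial_{z_l})T=0$ for all $l,r$.

**Step 3: the mixed derivatives vanish.** The Fourier transform $\widehat T(\xi,\eta)$ satisfies (6) and is annihilated by every minor $\xi_l\eta_r-\xi_r\eta_l$. Let $\chi$ be a smooth function with compact support away from the origin. Using the Haar probability measure, put

$$
\tilde\chi=\int_{O(2)}(\det R)\,\chi\circ R\ dR.
$$

By (6), $\langle\widehat T,\chi\rangle=\langle\widehat T,\tilde\chi\rangle$. A linearly dependent pair $(\xi,\eta)$ is fixed by some reflection in $O(2)$, so $\tilde\chi$ vanishes on all dependent pairs.

Near a nonzero dependent pair, say with $\xi_1\ne0$, the minors $\xi_1\eta_r-\xi_r\eta_1$ for $r\ge2$ form part of a smooth coordinate system. Their common zero set is the set of dependent pairs. By Taylor's formula, $\tilde\chi$ is locally a combination of these minors with smooth coefficients. The same holds near an independent pair, where some minor is nonzero. A partition of unity writes $\tilde\chi$ as a finite sum of minors times test functions. Hence $\langle\widehat T,\chi\rangle=0$.

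Thus $\widehat T$ is supported at the origin, and $T$ is a polynomial. It is also homogeneous of degree $-2$, so $T=0$.

**Step 4: identification of $K$.** All mixed derivatives of $V$ vanish, so $V$ is a.e. the sum of a function of $y$ and a function of $z$. By antisymmetry, $V(y,z)=A(y)-A(z)$ a.e. for some $A$.

Choose $z_0$ such that this identity holds for a.e. $y$ and $f(\cdot,z_0)$ is positively homogeneous. This finite convex function is the support function of a compact convex set $K$, and $\nabla h_K=A-A(z_0)$ a.e. Thus $V=V_K$ a.e., and Lemma 1(e) gives the stated representation. By nontriviality, $K$ is not a point.

It remains to determine which sets occur. For any $K$ with more than one point, $\ell^K_{\rm SPO+}$ is nontrivial and satisfies (M). It is homogeneous if ties are broken independently of scale.

In case 1, each pair in (B) has $\hat c=rc$ with $r>0$. Then $\ell^K_{\rm SPO+}(t\hat c,c)=0$ for $t\ge1/(2r)$, and Proposition 1 shows that the loss is admissible.

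In case 2, Lemma 3 gives $V=0$ a.e. on $N_v\times N_v$, so $h_K$ is linear on each $N_v$. Conversely, if $h_K$ is linear on each $N_v$, then each pair in (B) has the same unique solution over $K$, and Proposition 1 applies again. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

The polytope $S$ is a pyramid over an $m$-dimensional cube, with the plain path as its apex. The apex is adjacent to every other vertex, so $S$ is not a product. The samples are almost surely regular. By Corollary 3.1, it suffices to treat $\ell_{\rm SPO+}$. The condition on $n$ implies $m\ge200$.

For $\xi\in\mathbb R^{3m}$, let $\Gamma(\xi)$ be the $\xi$-cost of the plain path minus the least $\xi$-cost of a route through the chain. This function is $\sqrt{2m}$-Lipschitz. The minimum of two independent standard normal variables has mean $-1/\sqrt\pi$, so $\mathbb E\,\Gamma(\xi)=m/\sqrt\pi$ for $\xi\sim\mathcal N(0,I)$. Gaussian concentration gives

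$$
\mathbb P\big(\Gamma(\xi)\le m/4\big)\le\exp\!\Big(-\frac{m\,(1/\sqrt\pi-1/4)^2}{4}\Big)\le\gamma.
$$

Write the samples as $c_i=\bar c+\xi_i$. Let $\zeta_i\sim\mathcal N(0,2)$ be the noise on the arc with mean $\gamma$ minus the noise on its parallel arc. Then $\mathbb P(|\zeta_i|\le3\gamma)\le2\gamma$. By symmetry, a strict majority of the $\zeta_i$ are negative with probability at least $1/4$. Hence, with probability at least $1/4-4n\gamma\ge1/5$, this majority occurs and

$$
\Gamma(\xi_i)>m/4,\qquad\Gamma(-\xi_i)>m/4,\qquad|\zeta_i|>3\gamma\qquad\text{for all }i.
$$

Work on this event, and let $|s|\le1$. Since $m/4>m/5+\gamma$, both $c_i$ and the reflected cost $c_i'=(2s-1)\bar c-\xi_i$ have their shortest routes in the chain. The loss

$$
\ell_{\rm SPO+}(s\bar c,c_i)=c_i'^{\,T}\big(w^*(c_i)-w^*(c_i')\big)
$$

therefore splits into a sum over the $m$ pairs of arcs. Only the first term depends on $s$, and it equals

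$$
\max\{0,\ |\gamma+\zeta_i|-2s\gamma\,\mathrm{sign}(\gamma+\zeta_i)\}=|\gamma+\zeta_i|-2s\gamma\,\mathrm{sign}(\zeta_i).
$$

The empirical risk is thus strictly increasing on $[-1,1]$. It is convex, nonnegative and piecewise linear, so minimizers exist and all satisfy $s\le-1$. Every $s<0$ selects a route through the chain, whose excess SPO risk is at least $m/5$.

The least squares estimate from one sample has distribution $\mathcal N(1,\|\bar c\|^{-2})$, and $\|\bar c\|^2\ge m/25$. It is nonpositive with probability at most $e^{-m/50}$. ∎

### D.2 Proof of Theorem 4

Work within the affine hull of $S$, and write $\|u\|_w^2=u^T\nabla^2\Phi(w)u$. We use $\nu\ge1$ and the following facts (Nesterov, 2004, Theorems 4.1.5, 4.1.7, 4.1.8 and 4.2.4), in which $w$ lies in the domain of $\Phi$.

- (i) If $\|u\|_w\le1/2$, then $w+u$ lies in the domain, and $\Phi(w+u)\le\Phi(w)+\nabla\Phi(w)^Tu+\|u\|_w^2$.
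- (ii) If $w+u$ lies in the domain, then $(\nabla\Phi(w+u)-\nabla\Phi(w))^Tu\ge\|u\|_w^2/(1+\|u\|_w)\ge\|u\|_w-1$.
- (iii) For all $v\in S$, we have $\nabla\Phi(w)^T(v-w)\le\nu$.

Let $w=w_\tau(c)$, so that $\nabla\Phi(w)$ agrees with $-c/\tau$ on directions parallel to $S$. For $v\in S$, apply (ii) with $u=(v-w)/2$, and apply (iii) at $w+u$. This gives

$$
\tau\|v-w\|_w\le(2\nu+2)\tau+c^T(v-w)\le4\nu\tau+c^T(v-w^*(c)). \tag{7}
$$

Let $\Delta=\hat c-\bar c$, $c'=2\bar c-c$ and $\varphi(y)=\min F_y$. Then

$$
\ell_\tau(\hat c,c)-\ell_\tau(\bar c,c)=2\Delta^Tw+\big[\varphi(c')-\varphi(c'+2\Delta)\big].
$$

Both terms are bounded, and $c'$ has the same distribution as $c$. As in the identity of Elmachtoub and Grigas (2022), we obtain

$$
\mathbb E[\ell_\tau(\hat c,c)-\ell_\tau(\bar c,c)]=\mathbb E\big[F_{c+2\Delta}(w)-\min F_{c+2\Delta}\big]. \tag{8}
$$

Now put $u=w^*(\hat c)-w^*(\bar c)$. Since $\bar c^Tu=\epsilon$ and $\hat c^Tu\le0$, we have $\Delta^Tu\le-\epsilon$. Define

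$$
A=8\nu\tau+\ell_{\rm SPO}(\hat c,c)+\ell_{\rm SPO}(\bar c,c)+2\epsilon,\qquad s=\tau\epsilon/A^2.
$$

By (7) and the triangle inequality, $\tau\|u\|_w\le A$. Hence $\|su\|_w\le\epsilon/A\le1/2$, and (i) gives $F_c(w+su)\le F_c(w)+\tau\epsilon^2/A^2$. Consequently,

$$
F_{c+2\Delta}(w)-F_{c+2\Delta}(w+su)\ge2s\epsilon-\frac{\tau\epsilon^2}{A^2}=\frac{\tau\epsilon^2}{A^2}.
$$

Insert this bound in (8) and apply Jensen's inequality, using $\mathbb E A=8\nu\tau+2G+3\epsilon$. ∎

### D.3 Proof of Corollary 5.1

The set $S$ consists of the nonnegative unit flows, so its logarithmic barrier has $\nu=3m$. Assume $m\ge200$, as in Theorem 3. We have $\ell_{\rm SPO}(\bar c,\bar c+\xi)\le|\Gamma(\xi)|$, and the Gaussian Poincaré inequality gives $\mathrm{Var}\,\Gamma\le2m$. Hence $G\le(m^2/\pi+2m)^{1/2}\le m$.

Every $s<0$ has excess SPO risk between $m/5$ and $m/3$. Theorem 4 and continuity at $s=0$ give

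$$
\mathbb E[\ell_\tau(0,c)-\ell_\tau(\bar c,c)]\ge\frac{\tau(m/5)^2}{(27m)^2}=\frac{\tau}{135^2}.
$$

The gradients of $\ell_\tau(\cdot,c)$ lie in $2(S-S)$, so the random variable on the left has absolute value at most $2(m/5+\gamma)\le m$. By Hoeffding's inequality, its sample mean is positive with probability at least $1-\delta$ once $n\ge2\cdot135^4m^2\tau^{-2}\log(1/\delta)$. On that event, the empirical risk at $s=1$ is smaller than at $s=0$. By convexity, every minimizer has $s>0$. ∎
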